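\documentclass[oneside,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{mexample}{Motivational Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\PCE}{\textsc{PCE-Coherence}}
\newcommand{\PCEx}{\textsc{PCE-Extension}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\title{Sharp thresholds for the coherence of probabilistic constraints\\ on approximate Nash equilibria}
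\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An observer expects a game to be at a Nash equilibrium, does not know at which one, and assigns probabilities to the actions. The assignment is coherent if it is induced by a distribution on equilibria, and $\eps$-coherent if it is induced by a distribution on $\eps$-approximate equilibria. We determine how large $\eps$ must be for coherent assignments to be efficiently distinguished from those that are not $\eps$-coherent, in normal form games with utilities in $[0,1]$ and with constraints that each concern a single player. The threshold is $(3-\sqrt5)/2\approx0.382$ for two players, $1/2$ for two players and well-supported equilibria, and $1$ for any fixed number of three or more players. Above the threshold, a linear program of polynomial size turns every coherent assignment into a distribution on approximate equilibria that satisfies it exactly. Below the threshold, there is no polynomial time algorithm unless the Exponential Time Hypothesis fails. Unconditionally, there are also games for which no set between the convex hulls of the exact and of the approximate equilibria has a semidefinite formulation of polynomial size. The two-player problems with $\eps$ equal to the threshold remain open.
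\end{abstract}

\section{Introduction}

A Nash equilibrium is a profile of strategies from which no player gains by deviating alone. Every finite game has one \cite{nash}, and many games have a large number of them. Someone who knows the game and trusts the players to reach an equilibrium may therefore still be unable to say what they will do.

Preto, Ferm\'e and Finger \cite{PFF} describe such an observer by a set of probabilistic constraints on actions. They call it coherent if some distribution on the equilibria satisfies it. For mixed equilibria of two-player games, they prove that deciding coherence is NP-complete and that the range of coherent probabilities of a further action is hard to approximate. They name $\eps$-Nash equilibria as a direction for future work.

In their inapproximability results the players remain exactly rational and the error falls on the observer's numbers. We keep the numbers exact and let each player forgo a utility of at most $\eps$. The question is then how much rationality has to be given up before coherence can be checked efficiently.

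\begin{mexample}
Two ferry companies choose timetables every season. The port authority has a model of their profits, and it has forecasts of how often each company will choose each timetable. It wants to know whether the two are compatible. It would accept either of two answers. One is a proof that no selection among the equilibria of the model produces the forecasts. The other is a list of scenarios with probabilities that reproduce the forecasts exactly, such that in every scenario both companies are within $\eps$ of their best profit. The second answer is more convincing when $\eps$ is small, so the authority wants the least $\eps$ for which one of the answers can always be computed.
\end{mexample}

We study two problems on normal form games with a fixed number of players, at most $N$ actions per player and utilities in $[0,1]$. Each constraint refers to the actions of a single player.
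\begin{description}
\item[The Approximate Coherence Problem] Accept if the constraints are satisfied by a distribution on exact equilibria. Reject if they are not satisfied by any distribution on $\eps$-equilibria.
\item[The Approximate Extension Problem] Given coherent constraints and an action, compute an interval that contains every probability of the action allowed by exact equilibria, and only probabilities allowed by $\eps$-equilibria.
\end{description}

The complexity of the Coherence Problem changes at the value $\tau$ in Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l|c}
Setting & Players & Notion of $\eps$-equilibrium & Threshold $\tau$\\ \hline
I & two & $\eps$-Nash & $\theta=(3-\sqrt5)/2$\\
II & two & $\eps$-well-supported & $1/2$\\
III & three or more & either & $1$
\end{tabular}
\caption{The three settings and their thresholds.}
\label{tab:main}
\end{table}

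Our main results are the following.
\begin{itemize}
\item For fixed $\eps>\tau$, both problems are solved by a linear program of polynomial size. In Setting I the running time is also polynomial in $1/(\eps-\theta)$.
\item For fixed $\eps<\tau$, the Coherence Problem cannot be solved in time $N^{(\log N)^{1-c}}$ for any $c>0$, assuming the Exponential Time Hypothesis (ETH). Time $N^{O(\log N)}$ suffices for every fixed $\eps>0$.
\item For fixed $\eps<\tau$, and without any hypothesis, semidefinite programs of polynomial size cannot describe a set between the convex hulls of the exact and of the $\eps$-equilibria in every game.
\item If the exact equilibria above are replaced by $\eps_0$-equilibria, the threshold becomes $\eps_0+(1-\eps_0)\tau$.
\end{itemize}

The best previous lower bound that we know for constraints of this kind covers $\eps<1/8$, and is due to Deligkas, Fearnley and Savani \cite{DFS}. The constant $\theta$ appeared in 2007 as the guarantee of an algorithm of Daskalakis, Mehta and Papadimitriou \cite{DMP} for finding one approximate equilibrium. For that task it was soon improved. Under ETH, our results show that it cannot be improved once the equilibrium has to avoid a given set of actions of one player.

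Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:model} defines the problems and states the main theorem. Section~\ref{sec:upper} gives the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} compares the results and the techniques with earlier work.

\section{Preliminaries}
\label{sec:prelim}

A \emph{game} $G$ has a fixed number $m\ge2$ of players, disjoint action sets $A_1,\dots,A_m$ of size at most $N$, and explicit utility tables with rational entries in $[0,1]$. A \emph{strategy} $\sigma_i$ is a probability distribution on $A_i$. A \emph{profile} $\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$ is regarded as a vector indexed by $A_1\cup\dots\cup A_m$. We write $U_i(\sigma)$ for the expected utility of player $i$, and $U_i(a,\sigma_{-i})$ for its expected utility after switching to $a$. With two players we write profiles as $\langle x,y\rangle$ and expected utilities as $xRy$ and $xCy$, for matrices $R$ and $C$.

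The \emph{regret} and the \emph{support regret} of player $i$ are, respectively,
\[
\max_{a}U_i(a,\sigma_{-i})-U_i(\sigma)
\qquad\text{and}\qquad
\max_{a}U_i(a,\sigma_{-i})-\min_{a\in\supp\sigma_i}U_i(a,\sigma_{-i}).
\]
A profile is an \emph{$\eps$-Nash equilibrium} if all regrets are at most $\eps$. It is an \emph{$\eps$-well-supported equilibrium} if all support regrets are at most $\eps$. The term \emph{$\eps$-equilibrium} refers to the notion of the setting under discussion. For $\eps=0$ both notions give the exact Nash equilibria.

Let $\dist$ denote total variation distance. If $\sum_i\dist(\sigma_i,\sigma_i')\le c$, then passing from $\sigma$ to $\sigma'$ changes every expected utility by at most $c$ and every regret by at most $2c$. If the supports do not grow, the support regrets increase by at most $2c$. A strategy is \emph{$t$-uniform} if its probabilities are multiples of $1/t$.

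Following \cite{PFF}, an \emph{observable game} is a pair $\langle G,\Pi\rangle$, where
\[
\Pi=\{P(\alpha_k)\bowtie_k p_k\mid 1\le k\le K\},\qquad \bowtie_k\ \in\{\le,\ge,=\},\quad p_k\in[0,1]\cap\mathbb{Q},
\]
is a set of \emph{probabilistic constraints on equilibria} (PCE). Each $\alpha_k$ is an action or a disjunction of actions of one player. Formulas involving two players are considered only in Proposition~\ref{prop:joint}.

\section{Formalizing approximate coherence}
\label{sec:model}

A finitely supported distribution $\pi$ on profiles gives the action $a\in A_i$ the probability $P(a)=\sum_\sigma\pi(\sigma)\sigma_i(a)$. The probability of a disjunction is the sum over its actions. Hence the assignments induced by distributions on $\eps$-equilibria form the set
\[
\CC_\eps(G)=\operatorname{conv}\{\sigma\mid \sigma\text{ is an $\eps$-equilibrium of }G\},
\]
and $\Pi$ is a system of linear conditions on its points. We say that $\langle G,\Pi\rangle$ is \emph{$\eps$-coherent} if some point of $\CC_\eps(G)$ satisfies $\Pi$, and \emph{coherent} if it is $0$-coherent.\footnote{We allow real probabilities, whereas \cite{PFF} uses rational ones. Our algorithms return rational witnesses, and the coherent instances in our reductions have rational witnesses.}

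\begin{example}
Alice chooses $a^1$ or $a^2$ and Bob chooses $b^1$ or $b^2$. Both receive $1$ if the superscripts agree and $0$ otherwise. Let $\Pi=\{P(a^1)=1,\ P(b^1)=p\}$. Alice must play $a^1$ in every profile of the distribution. Bob's regret is then $1-y(b^1)$, and Alice's is no larger. So in Setting I the instance is $\eps$-coherent exactly when $p\ge1-\eps$. In Setting II, for $\eps<1$, it is $\eps$-coherent only when $p=1$.
\end{example}

\begin{definition}[Approximate Coherence Problem]
The problem $(\eps_0,\eps)$-\PCE\ is to accept the $\eps_0$-coherent observable games and to reject those that are not $\eps$-coherent. Either answer is allowed on the remaining ones.
\end{definition}

\begin{definition}[Approximate Extension Problem]
Let $\underline P_\eps(a)$ and $\overline P_\eps(a)$ be the least and the greatest value of $P(a)$ over the points of $\CC_\eps(G)$ that satisfy $\Pi$. Given an $\eps_0$-coherent observable game and an action $a$, the problem $(\eps_0,\eps)$-\PCEx\ is to compute one number in $[\underline P_\eps(a),\underline P_{\eps_0}(a)]$ and one in $[\overline P_{\eps_0}(a),\overline P_\eps(a)]$.
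\end{definition}

Both problems are solved by any convex set that lies between the two hulls and has a short description.

\begin{definition}[Relaxation]
An \emph{$(\eps_0,\eps)$-relaxation} for $G$ is a convex set $Q$ with $\CC_{\eps_0}(G)\subseteq Q\subseteq\CC_\eps(G)$. A \emph{linear formulation of size $r$} presents $Q$ as an affine image of a polyhedron given by $r$ inequalities and any number of equations. A \emph{semidefinite formulation of size $r$} presents it as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices.
\end{definition}

\begin{theorem}\label{thm:main}
Fix a setting of Table~\ref{tab:main} and rational numbers $0\le\eps_0<\eps<1$. Let $\eps^*=\eps_0+(1-\eps_0)\tau$.
\begin{enumerate}[(a)]
\item If $\eps>\eps^*$, every game has an $(\eps_0,\eps)$-relaxation with a linear formulation of polynomial size. Both $(\eps_0,\eps)$-\PCE\ and $(\eps_0,\eps)$-\PCEx\ are solvable in polynomial time.
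\item If $\eps<\eps^*$ and ETH holds, there is no $c>0$ such that $(\eps_0,\eps)$-\PCE\ is solvable in time $N^{(\log N)^{1-c}}$ times a polynomial in the input length.
\item If $\eps<\eps^*$, no polynomial in $N$ bounds the least size of a semidefinite formulation of an $(\eps_0,\eps)$-relaxation over all games. For infinitely many $N$ there is a game for which linear formulations need size $N^{\Omega(\log N/(\log\log N)^3)}$.
\item In all cases, every game has an $(\eps_0,\eps)$-relaxation with a linear formulation of size $N^{O(\log N)}$. Both problems are solvable in that time, times a polynomial in the input length.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorems~\ref{thm:nash} and~\ref{thm:ws}, and part (d) is Proposition~\ref{prop:qp}. Parts (b) and (c) follow from Theorems~\ref{thm:eth} and~\ref{thm:sdp} by Lemma~\ref{lem:shift}.

\section{Solving the problems}
\label{sec:upper}

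Our relaxations are convex hulls of unions of polytopes, each consisting only of $\eps$-equilibria. The polytopes need not contain the exact equilibria. It is enough that every exact equilibrium be an average of their points.

\subsection{From polytopes to algorithms}

Call $Q_1,\dots,Q_M$ an \emph{$(\eps_0,\eps)$-family} for $G$ if the following hold.
\begin{itemize}
\item $Q_r=\{L_rz\mid D_rz\le b_r\}$ for a rational system with $O(N)$ variables and inequalities, which include upper and lower bounds on all variables.
\item Every point of every $Q_r$ is an $\eps$-equilibrium.
\item Every $\eps_0$-equilibrium lies in $\operatorname{conv}\bigcup_rQ_r$.
\end{itemize}
We describe the hull by the disjunctive formulation of Balas \cite{balas}:
\begin{equation}\label{eq:balas}
D_rz_r\le\pi_rb_r,\qquad \pi_r\ge0,\qquad \sum_r\pi_r=1,\qquad P=\sum_rL_rz_r .
\end{equation}

\begin{algorithm}[ht]
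\caption{An $(\eps_0,\eps)$-\PCE\ solver via Linear Programming}
\label{alg:lp}
\textbf{Input:} An observable game $\langle G,\Pi\rangle$.

\textbf{Output:} No, or a distribution on $\eps$-equilibria that satisfies $\Pi$.
\begin{algorithmic}[1]
\STATE Build an $(\eps_0,\eps)$-family $Q_1,\dots,Q_M$ for $G$;
\IF{\eqref{eq:balas} together with $\Pi$ is infeasible}
\RETURN No;
\ENDIF
\RETURN the profiles $L_rz_r/\pi_r$ with probabilities $\pi_r$, for those $r$ with $\pi_r>0$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:family}
An $(\eps_0,\eps)$-family of $M$ polytopes gives an $(\eps_0,\eps)$-relaxation with a linear formulation of size $O(MN)$. Given the family, both problems are solvable in time polynomial in its description and in that of $\Pi$.
\end{lemma}

\begin{proof}
The bounds on the variables force $z_r=0$ when $\pi_r=0$. When $\pi_r>0$, we have $L_rz_r/\pi_r\in Q_r$. So \eqref{eq:balas} describes $\operatorname{conv}\bigcup_rQ_r$, which is a relaxation, and Algorithm~\ref{alg:lp} is correct. For \PCEx, minimize and maximize $P(a)$ subject to \eqref{eq:balas} and $\Pi$.
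\end{proof}

When the algorithm answers No, Farkas' lemma gives a combination of the constraints in $\Pi$ that fails at every $\eps_0$-equilibrium. This is a system of bets on which the observer loses in expectation, whichever equilibrium is played.

\subsection{An algorithm for two players}

We use the identity $(1-\theta)^2=\theta$. The first step decomposes a profile into sparse pieces while preserving six bilinear quantities.

\begin{lemma}\label{lem:vertices}
Every profile $\langle x^*,y^*\rangle$ of a two-player game is a convex combination of profiles $\langle\hat x,\hat y\rangle$ such that $|\supp\hat x|\le3$, $|\supp\hat y|\le5$ and
\[
\hat xZy^*=x^*Z\hat y=\hat xZ\hat y=x^*Zy^*\qquad\text{for }Z\in\{R,C\}.
\]
\end{lemma}

\begin{proof}
The strategies $x$ with $xZy^*=x^*Zy^*$ for both matrices $Z$ form a polytope that contains $x^*$. It is cut from the nonnegative orthant by three equations, so its vertices have support at most $3$. Write $x^*$ as a convex combination of such vertices $\hat x$.

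For each $\hat x$, consider the strategies $y$ with $x^*Zy=\hat xZy=x^*Zy^*$ for both $Z$. They form a polytope that contains $y^*$ and is cut from the orthant by five equations. Write $y^*$ as a convex combination of its vertices $\hat y$.
\end{proof}

\begin{theorem}\label{thm:nash}
In Setting I, for every rational $\eta\in(0,1/2)$, an $(\eps_0,\eps^*+5\eta)$-family of $O(N^8\eta^{-6})$ polytopes can be built in time polynomial in the input length and in $1/\eta$.
\end{theorem}

\begin{proof}
Fix a rational $\mu\in[\theta,\theta+\eta]$ and let $t=\lceil5/\eta\rceil$. There are $O(N^8\eta^{-6})$ pairs of $t$-uniform strategies $\tilde x,\tilde y$ with supports of size at most $3$ and $5$. For each pair, let $Q(\tilde x,\tilde y)$ be the set of profiles
\begin{equation}\label{eq:mix}
x=\mu\hat x+(1-\mu)x',\qquad y=\mu\hat y+(1-\mu)y',
\end{equation}
where the strategies $\hat x,x',\hat y,y'$ and the numbers $v_1,v_2\in[0,1]$ satisfy
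\begin{gather*}
\dist(\hat x,\tilde x)\le\eta,\qquad \dist(\hat y,\tilde y)\le\eta,\\
(Ry')_a\le v_1\ \text{ for all }a\in A_1,\qquad (x'C)_b\le v_2\ \text{ for all }b\in A_2,\\
\min\{\tilde xR\tilde y,\ \tilde xRy',\ x'R\tilde y\}\ge v_1-\eps_0-2\eta,\\
\min\{\tilde xC\tilde y,\ \tilde xCy',\ x'C\tilde y\}\ge v_2-\eps_0-2\eta .
\end{gather*}
As $\tilde x$ and $\tilde y$ are fixed, these are linear conditions, after adding $O(N)$ variables for the distances.

Take a point of $Q(\tilde x,\tilde y)$ and put $g=\max\{0,v_1-\eps_0-4\eta\}$. Each of $\hat xR\hat y$, $\hat xRy'$ and $x'R\hat y$ is at least $g$, and $x'Ry'\ge0$. Since $(1-\mu)^2\le\theta\le\mu$,
\[
xRy\ge\bigl(1-(1-\mu)^2\bigr)g\ge(1-\mu)g .
\]
No action earns more than $\mu+(1-\mu)v_1$ against $y$. The regret of player 1 is therefore at most
\[
\mu+(1-\mu)(\eps_0+4\eta)\le\eps_0+(1-\eps_0)\theta+5\eta .
\]
The same calculation applies to player 2.

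Now let $\langle x^*,y^*\rangle$ be an $\eps_0$-Nash equilibrium. Set $x'=x^*$, $y'=y^*$, $v_1=\max_a(Ry^*)_a$ and $v_2=\max_b(x^*C)_b$. Then $x^*Ry^*\ge v_1-\eps_0$ and $x^*Cy^*\ge v_2-\eps_0$. Each piece $\langle\hat x,\hat y\rangle$ from Lemma~\ref{lem:vertices} can be rounded to $t$-uniform strategies $\tilde x,\tilde y$ within distance $\eta$, without enlarging the supports. All the conditions then hold, so the profile \eqref{eq:mix} belongs to $Q(\tilde x,\tilde y)$. The average of these profiles over the pieces is $\langle x^*,y^*\rangle$.
\end{proof}

\subsection{An algorithm for well-supported equilibria}

Here we replace vertices by random samples. Some samples are bad, and discarding them disturbs the average. The next lemma repairs this. We identify an action with the strategy concentrated on it.

\begin{lemma}\label{lem:select}
Let $\sigma$ be a profile and $w$ a real vector indexed by the actions. Let $a_i^\circ$ maximize $w$ on $\supp\sigma_i$, and put $a^\circ=\langle a_1^\circ,\dots,a_m^\circ\rangle$. Let $\xi$ be a random profile on a finite probability space with mean $\sigma$, and let $\mathcal E$ be an event of probability at least $1-\eta>0$. Then some outcome in $\mathcal E$ satisfies
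\[
w\cdot\bigl((1-\eta)\xi+\eta a^\circ\bigr)\ge w\cdot\sigma .
\]
\end{lemma}

\begin{proof}
Subtracting a constant from $w$ on each $A_i$, assume $w(a_i^\circ)=0$. As $\xi$ has mean $\sigma$, its supports are contained in those of $\sigma$, and so $w\cdot\xi\le0$. Let $\omega\le0$ be the largest value of $w\cdot\xi$ on $\mathcal E$. Then $w\cdot\sigma\le\Pr[\mathcal E]\,\omega\le(1-\eta)\omega$.
\end{proof}

By the separating hyperplane theorem, $\sigma\in\operatorname{conv}\bigcup_rQ_r$ if for every $w$ some point $\sigma'$ of the union has $w\cdot\sigma'\ge w\cdot\sigma$. We use this criterion twice.

\begin{theorem}\label{thm:ws}
In Setting II, for every fixed rational $\eta\in(0,1/2)$, an $(\eps_0,\eps^*+3\eta)$-family can be built in polynomial time.
\end{theorem}

\begin{proof}
Here $\eps^*=(1+\eps_0)/2$, so $\eps^*-\eps_0=1-\eps^*$. Let $t=\lceil\eta^{-2}\ln(2/\eta)\rceil$. For $t$-uniform $\hat x,\hat y$, put
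\[
S_1(\hat y)=\{a\mid(R\hat y)_a\ge1-\eps^*-\eta\},\qquad
S_2(\hat x)=\{b\mid(\hat xC)_b\ge1-\eps^*-\eta\}.
\]
For player 1, consider two conditions on $\langle x,y\rangle$:
\begin{description}
\item[Low] $(Ry)_a\le\eps^*+2\eta$ for all $a$;
\item[High] $\dist(y,\hat y)\le2\eta$ and $\supp x\subseteq S_1(\hat y)$.
\end{description}
Either one bounds the support regret of player 1 by $\eps^*+3\eta$. Define the symmetric conditions for player 2. The family has one polytope for each choice of $\hat x$, $\hat y$ and one condition per player, at most $4N^{2t}$ in all.

Let $\sigma=\langle x^*,y^*\rangle$ be an $\eps_0$-well-supported equilibrium, and fix $w$ and $a^\circ$ as in Lemma~\ref{lem:select}. Call a player \emph{high} if its best response at $\sigma$ earns more than $\eps^*$, and \emph{low} otherwise. Let $\hat x,\hat y$ be the empirical distributions of $t$ independent samples from each of $x^*,y^*$. Define $\xi=\langle x^0,y^0\rangle$ by taking $y^0=\hat y$ if player 1 is high and $y^0=y^*$ otherwise. Likewise take $x^0=\hat x$ if player 2 is high and $x^0=x^*$ otherwise. The mean of $\xi$ is $\sigma$.

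Suppose player 1 is high. Every $a\in\supp x^*$ has $(Ry^*)_a\ge1-\eps^*$. By Hoeffding's inequality,
\[
\Pr[a\notin S_1(\hat y)]\le e^{-2t\eta^2}\le\eta^2/4 .
\]
As $x^0$ is independent of $\hat y$, its expected mass outside $S_1(\hat y)$ is at most $\eta^2/4$. With probability at least $1-\eta/2$, therefore, this mass is at most $\eta$ and $a_1^\circ\in S_1(\hat y)$. Let $\mathcal E$ be the event that this happens for every high player, so that $\Pr[\mathcal E]\ge1-\eta$.

Take the profile $(1-\eta)\xi+\eta a^\circ$ given by Lemma~\ref{lem:select}. For each high player $i$, move all mass outside $S_i$ to $a_i^\circ$. This does not decrease the value of $w$. The resulting strategies are within distance $2\eta$ of $x^0$ and $y^0$. Thus each high player satisfies High and each low player satisfies Low, and the profile belongs to a polytope of the family.
\end{proof}

\subsection{A quasi-polynomial algorithm}

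The sampling method of Lipton, Markakis and Mehta \cite{LMM}, combined with Lemma~\ref{lem:select}, also preserves the constraints exactly.

\begin{proposition}\label{prop:qp}
In every setting and for fixed $\eps>\eps_0$, an $(\eps_0,\eps)$-family can be built in time $N^{O(\log N)}$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
Choose a rational $\eta>0$ with $\eps_0+(2m+2)\eta\le\eps$, and let $t=\lceil m\eta^{-2}\ln(2m(N+1)/\eta)\rceil$. For each $t$-uniform $(\eps_0+2\eta)$-equilibrium $\hat\sigma$, take the polytope of all profiles $(1-\eta)\hat\sigma+\eta\sigma'$. For Nash equilibria, $\sigma'$ is arbitrary. For well-supported equilibria, $\sigma_i'$ may use only actions within $\eps_0+2\eta$ of a best response to $\hat\sigma_{-i}$. All these profiles are $\eps$-equilibria.

Let $\sigma$ be an $\eps_0$-equilibrium, and let $\hat\sigma$ consist of the empirical distributions of $t$ independent samples per player. By the bounded differences inequality, each of the at most $m(N+1)$ quantities $U_i(a,\hat\sigma_{-i})$ and $U_i(\hat\sigma)$ differs from its value at $\sigma$ by more than $\eta$ with probability at most $2e^{-2t\eta^2/m}$. So with probability at least $1-\eta$ none does. In that event $\hat\sigma$ is an $(\eps_0+2\eta)$-equilibrium and $\sigma'=a^\circ$ is allowed. Apply Lemma~\ref{lem:select} with $\xi=\hat\sigma$.
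\end{proof}

\section{Complexity below the thresholds}
\label{sec:lower}

We first reduce the lower bounds to the case $\eps_0=0$.

\begin{lemma}\label{lem:shift}
Parts (b) and (c) of Theorem~\ref{thm:main} for $(\eps_0,\eps)$ follow from the same parts for $(0,\eps')$, where $\eps'=(\eps-\eps_0)/(1-\eps_0)$.
\end{lemma}

\begin{proof}
Given $G$, form $G^+$ by adding a copy $a^+$ of every action $a$, multiplying all utilities by $1-\eps_0$, and paying a bonus of $\eps_0$ to a player who uses a copy. At a profile that uses no copies, a regret or support regret $r$ in $G$ becomes $\eps_0+(1-\eps_0)r$ in $G^+$.

Adding the constraints $P(a^+)=0$ therefore reduces $(0,\eps')$-\PCE\ to $(\eps_0,\eps)$-\PCE. Imposing the same equations on an $(\eps_0,\eps)$-relaxation for $G^+$ gives a $(0,\eps')$-relaxation for $G$, without increasing the size of a formulation. Finally, $\eps<\eps^*$ is equivalent to $\eps'<\tau$.
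\end{proof}

\subsection{From tests to games}

A \emph{test} consists of an integer $B$, disjoint finite sets $X$ and $Y$ of \emph{answers}, a map $q:X\cup Y\to[B]$ giving the \emph{question} of each answer, and a set $V\subseteq X\times Y$ of accepted pairs. A \emph{selection} chooses, for each question, at most one answer in $X$ and at most one in $Y$. It is \emph{perfect} if it chooses $B$ answers on each side and all $B^2$ pairs are accepted. For $X'\subseteq X$ and $Y'\subseteq Y$, the pair $\langle X',Y'\rangle$ is \emph{$\delta$-sound} if every selection within $X'\cup Y'$ has at most $\delta B^2$ accepted pairs.

Fix $\gamma>0$. Given a nonnegative vector of total mass at most $1$ on $X$ or on $Y$, call \emph{heavy} the $\lfloor\gamma B\rfloor$ questions of largest mass, with ties broken arbitrarily. Call the other questions \emph{light}. A light question has mass at most $1/(\gamma B)$. An answer is heavy or light according to its question.

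\begin{lemma}\label{lem:light}
Let $\langle X',Y'\rangle$ be $\gamma^3$-sound, and let $x,y$ be nonnegative vectors of mass at most $1$ on $X'$ and $Y'$. The sum of $x(a)y(b)$ over accepted pairs of light answers is at most $\gamma$.
\end{lemma}

\begin{proof}
For each question $i$ of positive $x$-mass, draw an answer $a_i$ from $x$ conditioned on that question. Independently, draw answers $b_j$ from $y$ in the same way. The result is a selection, so $\sum_{i,j}\Pr[\langle a_i,b_j\rangle\in V]\le\gamma^3B^2$. In the sum to be bounded, each of these probabilities has weight at most $(\gamma B)^{-2}$.
\end{proof}

In a sound test, then, two players can be accepted often only by concentrating on few questions. The next construction adds actions, called \emph{judges}, that profit from such concentration.

\begin{lemma}\label{lem:game}
Fix a setting and $\eps<\tau$. There is a rational $\gamma>0$ with the following property. From any test one can build, in time polynomial in $|X|+|Y|+2^B$, a game $H$ with $X\subseteq A_1$ and $Y\subseteq A_2$, and a set $J$ of other actions of a single player. Each player has at most $|X|+|Y|+4^B+1$ actions, and:
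\begin{enumerate}[(i)]
\item for every perfect selection, $H$ has an exact equilibrium in which players 1 and 2 are uniform on the selected answers and no action of $J$ is used;
\item if $\langle X',Y'\rangle$ is $\gamma^3$-sound, then in every $\eps$-equilibrium the probabilities of the actions in $J\cup(X\setminus X')\cup(Y\setminus Y')$ add up to more than $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the family of subsets of $[B]$ of size at most $\gamma B$.

\emph{The two-player game.} In Setting I, choose a rational $\rho$ and then a rational $\gamma\le\rho$ such that
\[
\eps+4\gamma<\min\Bigl\{1-\rho,\ \frac{\rho}{1+\rho}\Bigr\}.
\]
This is possible because both terms equal $\theta$ at $\rho=1-\theta$. In Setting II, take $\rho=1/2$ and $\eps+4\gamma<1/2$.

The actions of player 1 are $X$ and a copy of $\mathcal T$. Those of player 2 are $Y$ and another copy of $\mathcal T$. The set $J$ is player 1's copy, and the utilities are in Table~\ref{tab:game}, where brackets denote indicators.

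\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
 & $b\in Y$ & $S\in\mathcal T$\\ \hline
$a\in X$ & $\bigl(\rho\,[\langle a,b\rangle\in V],\ \gamma\bigr)$ & $\bigl(0,\ [q(a)\in S]\bigr)$\\
$T\in\mathcal T$ & $\bigl([q(b)\in T]+(\rho-\gamma)[q(b)\notin T],\ 0\bigr)$ & $(1,1)$
\end{tabular}
\caption{Utilities of players 1 and 2 in the game $H$.}
\label{tab:game}
\end{table}

Suppose both players are uniform on a perfect selection. Player 1 earns $\rho$. No answer earns more, and a judge earns at most $\gamma+(\rho-\gamma)$. Player 2 earns $\gamma$ from every answer and at most $\gamma$ from every judge. This proves (i).

Suppose (ii) fails for some $\eps$-equilibrium. Condition each strategy on avoiding the listed actions. We obtain an $(\eps+2\gamma)$-equilibrium $\langle x,y\rangle$, with $x$ supported on $X'$ and $y$ on $Y'\cup\mathcal T$.

Let $S$ be the set of heavy questions of $x$, and let $\alpha$ be its mass. Let $T$ be the set of heavy questions of the restriction of $y$ to $Y$. Let $\omega$, $\beta$ and $\lambda$ be the masses that $y$ gives to judges, heavy answers and light answers, so that $\omega+\beta+\lambda=1$. For player 1,
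\begin{equation}\label{eq:judge}
\text{the judge $T$ earns at least }\ \omega+\beta+\rho\lambda-\gamma .
\end{equation}
For player 2, the judge $S$ earns $\alpha$, no judge earns more, and every answer earns $\gamma$.

\emph{Setting I.} By Lemma~\ref{lem:light}, an accepted pair is played with probability at most $\beta+\alpha\lambda+\gamma$. So player 1 earns at most $\rho(\beta+\alpha\lambda)+\gamma$. Player 2 earns at most $\omega\alpha+\gamma$. Their regrets are at least $r_1-2\gamma$ and $r_2-\gamma$, where
\[
r_1=\omega+(1-\rho)\beta+\rho(1-\alpha)\lambda,\qquad r_2=(1-\omega)\alpha .
\]
If $\rho(1-\alpha)\ge1-\rho$, then $r_1\ge1-\rho$. Otherwise $r_1\ge\omega+\rho(1-\alpha)(1-\omega)$, so
\[
r_1+\rho r_2\ge\omega+\rho(1-\omega)\ge\rho ,
\]
and one of $r_1,r_2$ is at least $\rho/(1+\rho)$. In both cases some regret exceeds $\eps+2\gamma$, a contradiction.

\emph{Setting II.} If $\omega=1$, player 1 has regret $1$. Otherwise player 2 uses an answer, so $\alpha-\gamma\le\eps+2\gamma$ and hence $\alpha<1/2$. The light answers thus carry more than half of $x$. By Lemma~\ref{lem:light}, some $a\in\supp x$ is accepted with light answers of total $y$-mass at most $2\gamma$. This action earns at most $\beta/2+\gamma$. By \eqref{eq:judge}, the support regret of player 1 is at least
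\[
\omega+\frac{\beta+\lambda}{2}-2\gamma\ge\frac12-2\gamma>\eps+2\gamma ,
\]
a contradiction.

\emph{Setting III.} Choose $\gamma$ with $\eps+5\gamma<1$. Players 1 and 2 have action sets $X$ and $Y$ and utility $0$. Player 3 has one action with constant utility $2\gamma$, and a judge for each $\langle S,T\rangle\in\mathcal T^2$. The judge earns $1$ if $q(a)\in S$, or $q(b)\in T$, or $\langle a,b\rangle\notin V$, and it earns $0$ otherwise. These judges form $J$. Any further players have a single action.

Against a perfect selection every judge earns at most $2\gamma$, which gives (i). If (ii) fails, conditioning gives an $(\eps+2\gamma)$-Nash equilibrium that uses only $X'$, $Y'$ and the constant action. By Lemma~\ref{lem:light}, the judge formed by the two sets of heavy questions earns at least $1-\gamma$. The regret of player 3 is then at least $1-3\gamma>\eps+2\gamma$. Well-supported equilibria are covered, since an $\eps$-well-supported equilibrium is an $\eps$-Nash equilibrium.
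\end{proof}

\subsection{Complexity of \PCE\ and \PCEx}

By the sparsification lemma \cite{IPZ}, ETH implies that 3-CNF formulas of size $n$ cannot be decided in deterministic time $2^{o(n)}$. We use the two-query PCP theorem in the biregular form also used in \cite{BPR}.

\begin{proposition}[Moshkovitz and Raz \cite{MR}]\label{prop:mr}
For every $\delta_0>0$ there are constants $d,s$ and a polynomial time reduction as follows. It maps a 3-CNF formula of size $n$ to a biregular bipartite graph $\langle U,W,E\rangle$ of size $n^{1+o(1)}$ and degrees at most $d$, with a constraint on each edge over labels in $[s]$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most $\delta_0|E|$ edges.
\end{proposition}

Grouping the vertices into blocks, as in \cite{BPR}, turns this into a test with few questions.

\begin{lemma}\label{lem:test}
For every $\delta\in(0,1)$, a 3-CNF formula of size $n$ can be transformed in time $2^{n^{1/2+o(1)}}$ into a test with $|X|+|Y|+2^B\le2^{n^{1/2+o(1)}}$. If the formula is satisfiable, the test has a perfect selection. Otherwise $\langle X,Y\rangle$ is $\delta$-sound.
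\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:mr} with $\delta_0=\delta/8$. Taking disjoint copies of the graph if necessary, assume that $|E|$ exceeds a suitable constant. Let $B$ be the largest power of two with $B^2\le\delta|E|/(64d)$. Split $U$ into blocks $U_1,\dots,U_B$ whose sizes differ by at most one. The number $e_i$ of edges meeting $U_i$ is at least $|E|/(2B)$.

Split $W$ into blocks $W_1,\dots,W_B$ by a function from a pairwise independent family of polynomial size. The number $e_{ij}$ of edges between $U_i$ and $W_j$ has mean $e_i/B$ and variance at most $de_i/B$. Call $\langle i,j\rangle$ \emph{poor} if $e_{ij}<|E|/(4B^2)$. By Chebyshev's inequality, a pair is poor with probability at most $8dB^2/|E|\le\delta/8$. So with probability at least $3/4$ there are at most $\delta B^2/2$ poor pairs.

By the same inequality, the probability that some $|W_j|$ exceeds $2|W|/B$ is at most $B^2/|W|\le1/64$. Hence some function of the family gives at most $\delta B^2/2$ poor pairs and no such large block. We find one by enumeration.

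The answers to question $i$ in $X$ are the labelings of $U_i$, and the answers to question $j$ in $Y$ are the labelings of $W_j$. A pair is accepted if it satisfies every edge between its two blocks. Both $B$ and the block sizes are $O(\sqrt{|E|})$, which gives the size bound.

A labeling that satisfies all edges gives a perfect selection. A selection with more than $\delta B^2$ accepted pairs has more than $\delta B^2/2$ accepted pairs that are not poor. It therefore extends to a labeling that satisfies more than $\delta|E|/8$ edges.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH, and fix a setting, $\eps<\tau$ and $c>0$. None of the following problems is solvable in time $N^{(\log N)^{1-c}}$ times a polynomial in the input length:
\begin{enumerate}[(i)]
\item $(0,\eps)$-\PCE, even when $\Pi$ only assigns probability $0$ to some actions of one player;
\item in Settings I and II, $(0,\eps)$-\PCEx, even when an additive error $\gamma/3$ is allowed, where $\gamma>0$ is the constant of Lemma~\ref{lem:game}.
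\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula, apply Lemma~\ref{lem:test} with $\delta=\gamma^3$, and then Lemma~\ref{lem:game}. Let $\Pi=\{P(a)=0\mid a\in J\}$. If the formula is satisfiable, $\langle H,\Pi\rangle$ is coherent. If it is not, every $\eps$-equilibrium gives $J$ probability more than $\gamma$, so $\langle H,\Pi\rangle$ is not $\eps$-coherent. As $N\le2^{n^{1/2+o(1)}}$, an algorithm as in (i) would decide the formula in time $2^{o(n)}$.

For (ii), let $a_0\in J$ be the empty judge and drop the constraint $P(a_0)=0$. The instance is now always coherent, because the two empty judges form an exact equilibrium with utilities $(1,1)$. We have $\underline P_0(a_0)=0$ if the formula is satisfiable, and $\underline P_\eps(a_0)\ge\gamma$ if it is not.
\end{proof}

The generalized PCE of \cite{PFF} allow formulas that involve several players. For mixed profiles, let the probability of such a formula be computed by drawing the players' actions independently. These constraints raise the two-player threshold to $1$.

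\begin{proposition}\label{prop:joint}
Assume ETH and fix $\eps<1$. For two players, and for either notion of equilibrium, the lower bound of Theorem~\ref{thm:eth} holds for $(0,\eps)$-\PCE\ with a single constraint $P(\varphi)=1$, where $\varphi$ may involve both players.
\end{proposition}

\begin{proof}
Choose $\gamma$ with $\eps<1-\sqrt\gamma-\gamma$. Use Lemma~\ref{lem:test} with $\delta=\gamma^3$ and the game of Table~\ref{tab:game} with $\rho=\gamma$. Let $\varphi=\bigvee_{\langle a,b\rangle\in V}(a\wedge b)$. A perfect selection gives an exact equilibrium that satisfies $\varphi$ surely.

Suppose the test is sound and a profile satisfies $\varphi$ surely. Then it uses no judges. With $\alpha$ and $\beta$ as before, Lemma~\ref{lem:light} gives $(1-\alpha)(1-\beta)\le\gamma$. The two regrets are at least $\beta-\gamma$ and $\alpha-\gamma$, so one of them is at least $1-\sqrt\gamma-\gamma>\eps$.
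\end{proof}

\subsection{Size of linear and semidefinite relaxations}

For $f:\{0,1\}^n\to\mathbb R_{\ge0}$ and an integer $D$, define a matrix $\mathcal M_{f,D}$. Its rows are the vectors $z\in[D]^n$. Its columns are the tuples $g=\langle g_1,\dots,g_n\rangle$ of maps $[D]\to\{0,1\}$. Its entries are $f(g(z))$, where $g(z)=\langle g_1(z_1),\dots,g_n(z_n)\rangle$.

We use three known results. The cited versions of (ii) and (iii) bound the rank of a submatrix of $\mathcal M_{f,D}$, given by the index gadget and by an inner product gadget, respectively.

\begin{proposition}\label{prop:rank}
\begin{enumerate}[(i)]
\item \textup{(Factorization theorem \cite{yan,GPT,BFPS})} Let $Q$ have a linear formulation of size $r$. Take finitely many points of $Q$ and finitely many affine functions that are nonnegative on $Q$. The matrix of their values has nonnegative rank at most $r+1$. The same holds for semidefinite formulations and positive semidefinite rank.
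\item \textup{(Lee, Raghavendra and Steurer \cite{LRS})} Suppose $f$ is not a sum of squares of polynomials of degree at most $d$. There is $c_f>0$ such that, for all $D\ge2n$, the positive semidefinite rank of $\mathcal M_{f,D}$ is at least $c_f(D/\log D)^{d/4}$.
\item \textup{(Kothari, Meka and Raghavendra \cite{KMR})} There are absolute constants $c_1,c_2>0$ with the following property. Suppose $f$ has mean $1$, and $f+1/n$ is not a sum of nonnegative functions of at most $d$ variables each. If $b\ge c_1\log n$, the nonnegative rank of $\mathcal M_{f,2^b}$ is at least $2^{c_2b(d-8\deg f)}$.
\end{enumerate}
\end{proposition}

We need a system of constraints on the rows and columns of an array that is far from satisfiable, but has no refutation of low degree. Fix $\delta\in(0,1)$ and a large $B$. Let $\F$ be the field with $2^\ell$ elements, where $\ell=\lceil\log_2B\rceil$. Let $\mathcal K\subseteq\F^B$ be a Reed--Solomon code of dimension $k=\lfloor\delta B/4\rfloor$. Its dual $\mathcal K^\perp$ has minimum distance $k+1$.

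A \emph{line} is a row or a column of a $B\times B$ array. Given a vector $r_L\in\F^B$ for each line $L$, an array $w\in\F^{B\times B}$ \emph{satisfies} $L$ if $w|_L\in r_L+\mathcal K$. Let $\viol(w)$ be the number of lines not satisfied, divided by $B$. We view $\viol$ as a function of the $n=B^2\ell$ bits of $w$. It has degree at most $B\ell$.

\begin{lemma}\label{lem:array}
For all large $B$, the vectors $r_L$ can be chosen so that:
\begin{enumerate}[(i)]
\item an array that satisfies all rows and an array that satisfies all columns agree in at most $\delta B^2$ cells;
\item for some $d\ge\delta^2B^2/300$ and every $c>0$, the function $\viol-c$ is not a sum of squares of polynomials of degree at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $r_L$ independently and uniformly. There are at most $|\F|^{\delta B^2/2}$ ways to choose a codeword for every line. For each choice, the resulting row array and column array are independent and uniform. They agree in more than $\delta B^2$ cells with probability at most $2^{B^2}|\F|^{-\delta B^2}$. The union bound proves (i) once $|\F|^{\delta/2}>2$.

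Part (ii) holds for any $r_L$, by the method of Grigoriev and Schoenebeck \cite{grig,schoen}. Let $h=\lfloor k/4\rfloor$ and $d=\lfloor hk/4\rfloor$. For $v\in\F^{B\times B}$, let $|v|$ be the number of nonzero cells, and put $\chi_v(w)=(-1)^{\Tr\langle v,w\rangle}$, where $\Tr:\F\to\F_2$ is the trace. These characters form a basis of the real functions of $w$. Polynomials of degree at most $d$ lie in the span of those with $|v|\le d$.

A \emph{derivation} of $v$ is a family of words $c_L\in\mathcal K^\perp$ whose sum is $v$ when each is placed on its line. Its \emph{length} is the number of nonzero words. Its \emph{sign} is $\prod_L(-1)^{\Tr\langle c_L,r_L\rangle}$. Two lines share at most one cell. So in a derivation of length $j\le k/2$, each nonzero word has at least $k/2$ nonzero cells that no other word touches, and $|v|\ge jk/2$. This has two consequences.
\begin{itemize}
\item Each $v$ has at most one derivation of length at most $h$, since the difference of two is a derivation of $0$ of length at most $2h\le k/2$.
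\item If $|v|\le2d$, a derivation of $v$ of length at most $2h$ has length at most $4d/k\le h$.
\end{itemize}

Define a linear functional by letting $\pE\chi_v$ be the sign of the derivation of $v$ of length at most $h$, or $0$ if there is none. Then $\pE1=1$. The indicator that $w$ satisfies $L$ is the average of $(-1)^{\Tr\langle c,r_L\rangle}\chi_c(w)$ over the words $c\in\mathcal K^\perp$ placed on $L$. Its image under $\pE$ is $1$, so $\pE\viol=0$.

Among arrays with at most $d$ nonzero cells, write $v\sim v'$ if $v+v'$ has a derivation of length at most $h$. By the second consequence, this is an equivalence relation. Choose $v_0$ in each class and put $s_v=\pE\chi_{v+v_0}$. Signs multiply when derivations are added. Hence $\pE\chi_{v+v'}$ equals $s_vs_{v'}$ if $v\sim v'$, and $0$ otherwise. For $p=\sum_{|v|\le d}p_v\chi_v$ we obtain
\[
\pE p^2=\sum_{\text{classes}}\Bigl(\sum_{v\text{ in the class}}s_vp_v\Bigr)^2\ge0 .
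\]
Since $\pE(\viol-c)=-c<0$, part (ii) follows.
\end{proof}

\begin{theorem}\label{thm:sdp}
Fix a setting and $\eps<\tau$. For every $\kappa$, there are games with arbitrarily large $N$ for which every semidefinite formulation of a $(0,\eps)$-relaxation has size more than $N^\kappa$. There are also games with arbitrarily large $N$ for which every linear formulation has size $N^{\Omega(\log N/(\log\log N)^3)}$.
\end{theorem}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:game}, put $\delta=\gamma^3$, and apply Lemma~\ref{lem:array}. View $z\in[D]^n$ as a $B\times B$ array with cells in $[D]^\ell$.

Define a test as follows. The answers to question $i$ in $X$ are all possible contents of row $i$. The answers to question $j$ in $Y$ are all possible contents of column $j$. A pair is accepted if the two answers agree on their common cell. Let $H$ be the game of Lemma~\ref{lem:game}. For $D\ge2$ and large $B$, its largest action set has size $N$ with $D^{B\ell}\le N\le D^{2B\ell}$. The rows and columns of each array $z$ form a perfect selection, and so give an exact equilibrium $\sigma^z$.

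Fix a column $g$ of the matrix. Applying its maps position by position decodes each answer to a vector in $\F^B$. Let $X_g$ and $Y_g$ consist of the answers whose decoding satisfies the corresponding line. Answers that agree on a cell still agree after decoding. By Lemma~\ref{lem:array}(i), the pair $\langle X_g,Y_g\rangle$ is $\delta$-sound. Lemma~\ref{lem:game}(ii) now shows that the affine function
\[
P\ \longmapsto\ \sum_{a\in J\cup(X\setminus X_g)\cup(Y\setminus Y_g)}P(a)\ -\ \gamma
\]
is positive on $\CC_\eps(H)$. Its value at $\sigma^z$ is $f(g(z))$, where $f=\viol-\gamma$. In particular $f>0$, as one sees by taking constant maps.

Every $(0,\eps)$-relaxation contains the points $\sigma^z$, and all these affine functions are nonnegative on it. By Proposition~\ref{prop:rank}(i), a formulation of size $r$ bounds the corresponding rank of $\mathcal M_{f,D}$ by $r+1$.

For semidefinite formulations, fix $B$ so large that $d/4>2\kappa B\ell+1$. This is possible because $d=\Omega(B^2)$. As $D\to\infty$, Proposition~\ref{prop:rank}(ii) gives $r>D^{2\kappa B\ell}\ge N^\kappa$.

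For linear formulations, let $B\to\infty$ with $b=\lceil c_1\log n\rceil$ and $D=2^b$. Let $\bar f$ be $f$ divided by its mean, which is at most $2$. For $n>2/\gamma$, the function $\bar f+1/n$ is a positive multiple of $\viol-c$ for some $c>0$. A nonnegative function of $d$ bits is the square of a polynomial of degree at most $d$. So Lemma~\ref{lem:array}(ii) verifies the hypothesis of Proposition~\ref{prop:rank}(iii), and
\[
\log_2(r+1)\ge c_2b(d-8B\ell)=\Omega(B^2\log B).
\]
Since $\log N=\Theta(B\log^2B)$, this is $\Omega\bigl((\log N)^2/(\log\log N)^3\bigr)$.
\end{proof}

\section{Related work}
\label{sec:related}

Deciding whether a two-player game has an exact equilibrium that avoids given actions is NP-hard \cite{GZ,CS}, and the two-player hardness results of \cite{PFF} rest on the reduction in \cite{CS}. For approximate equilibria, Hazan and Krauthgamer \cite{HK} related near-optimal social welfare to the planted clique problem. Braverman, Ko and Weinstein \cite{BKW} obtained quasi-polynomial lower bounds from ETH, using the birthday repetition of \cite{AIM}. Deligkas, Fearnley and Savani \cite{DFS} extended these to several constrained problems, including restricted supports, for $\eps<1/8$. Theorem~\ref{thm:eth} raises that bound to $\theta$ for restricted supports, with exact equilibria in the positive instances.

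Actions that reward the detection of a concentrated strategy go back to Alth\"ofer \cite{alt}, and such actions are used in these reductions. What is new in Lemma~\ref{lem:game} is a choice of utilities for which the resulting bound meets that of an algorithm.

The closest sharp result is due to Austrin, Braverman and Chlamt\'a\v{c} \cite{ABC}. A $1/2$-Nash equilibrium with welfare at least that of the best exact equilibrium can be found in polynomial time, and improving the constant is as hard as planted clique. Welfare is bilinear in the two strategies, so it is not a function of the probabilities of individual actions. That result and ours do not contain one another.

The mixture \eqref{eq:mix} and the regret estimate behind $\theta$ come from Daskalakis, Mehta and Papadimitriou \cite{DMP}, who enumerate samples of constant size to find one equilibrium. Lemma~\ref{lem:vertices} replaces the samples by an exact decomposition. This preserves the probabilities of all actions and makes the running time polynomial in the inverse precision. The distinction between low and high utilities in Theorem~\ref{thm:ws} follows the algorithm of Deligkas, Fasoulakis and Markakis \cite{DFMws} for one $(1/2+\eta)$-well-supported equilibrium. Without constraints, the constant $\theta$ has been lowered to $0.3393$ \cite{TS}, to $1/3$ \cite{DFM}, and recently below $1/3$ \cite{LL}.

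Lower bounds for the sum-of-squares hierarchy applied to approximate equilibria appear in \cite{HNW,KM}. Theorem~\ref{thm:sdp} concerns arbitrary formulations, which may depend on the game in any way, and it holds up to the threshold. Codes over large alphabets were used for sum-of-squares lower bounds by Tulsiani \cite{tul}. The problem of producing some mixture of equilibria without constraints, in games on polytopes, is considered in \cite{ADFGSZ}.

\section{Conclusions and future work}

In a two-player game, an observer whose constraints each concern one player can always be answered in polynomial time, provided that a regret slightly above $(3-\sqrt5)/2$ is tolerated. The answer is either a refutation or a distribution on approximate equilibria that reproduces the observer's numbers exactly. A smaller regret is out of reach in polynomial time under ETH, and out of reach for relaxations of polynomial size unconditionally. For well-supported equilibria the same holds with $1/2$. With a third player, or with one constraint that relates the two players, ETH rules out every guarantee below the trivial value $1$.

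We have not settled the two-player problems at $\eps=\eps^*$. In Setting I, Theorem~\ref{thm:nash} comes within any inverse polynomial distance of this point. We also do not know the threshold when $\Pi$ mentions only a bounded number of actions, since our two-player reductions forbid a large set of them. Finally, the semidefinite lower bound of Theorem~\ref{thm:sdp} is only shown to be superpolynomial, and it would be interesting to match it with the upper bound $N^{O(\log N)}$.

\begin{thebibliography}{99}\small
\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
\bibitem{alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199, 1994.
\bibitem{ADFGSZ} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
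\bibitem{ABC} P. Austrin, M. Braverman and E. Chlamt\'a\v{c}. Inapproximability of NP-complete variants of Nash equilibrium. \emph{Theory Comput.} 9, 2013.
\bibitem{BPR} Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? \emph{ITCS}, 2016.
\bibitem{balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89, 1998.
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
\bibitem{BKW} M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. \emph{SODA}, 2015.
\bibitem{CS} V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. \emph{Games Econ. Behav.} 63, 2008.
\bibitem{DMP} C. Daskalakis, A. Mehta and C. Papadimitriou. Progress in approximate Nash equilibria. \emph{EC}, 2007.
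\bibitem{DFM} A. Deligkas, M. Fasoulakis and E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. \emph{ACM Trans. Algorithms} 19, 2023.
\bibitem{DFMws} A. Deligkas, M. Fasoulakis and E. Markakis. A polynomial-time algorithm for 1/2-well-supported Nash equilibria in bimatrix games. \emph{SIAM J. Comput.} 52, 2023.
\bibitem{DFS} A. Deligkas, J. Fearnley and R. Savani. Inapproximability results for constrained approximate Nash equilibria. \emph{Inform. and Comput.} 262, 2018.
\bibitem{GZ} I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. \emph{Games Econ. Behav.} 1, 1989.
\bibitem{GPT} J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{grig} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
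\bibitem{HNW} A. Harrow, A. Natarajan and X. Wu. Tight SoS-degree bounds for approximate Nash equilibria. \emph{CCC}, 2016.
\bibitem{HK} E. Hazan and R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? \emph{SIAM J. Comput.} 40, 2011.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{KM} P. Kothari and R. Mehta. Sum-of-squares meets Nash: lower bounds for finding any equilibrium. \emph{STOC}, 2018.
\bibitem{KMR} P. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.
\bibitem{LRS} J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{LL} D. Li and H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317, 2026.
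\bibitem{LMM} R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. \emph{EC}, 2003.
\bibitem{MR} D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. \emph{J. ACM} 57, 2010.
\bibitem{nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.
\bibitem{PFF} S. Preto, E. Ferm\'e and M. Finger. Coherence of probabilistic constraints on Nash equilibria. arXiv:2201.00746, 2022.
\bibitem{schoen} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{TS} H. Tsaknakis and P. Spirakis. An optimization approach for approximate Nash equilibria. \emph{Internet Math.} 5, 2008.
\bibitem{tul} M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. \emph{STOC}, 2009.
\bibitem{yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

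\end{document}
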